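# An elementary proof of relaxation for the optimal support of null controls of the one-dimensional heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the relaxation theorem of Münch and Periago for the heat equation on an interval with Dirichlet conditions. The initial datum and the control time are fixed, and the minimal $L^2$-cost of null control is optimized over open supports of prescribed measure. The theorem states that this cost, extended to densities, is convex and weak-$\star$ continuous, and that its minimum equals the original infimum. The proof uses translations in time twice. A product of finite differences isolates each Fourier mode and yields uniform observability. A translation of the optimal adjoint state then compares the costs of any two densities. No controllability theorem and no estimate on biorthogonal families is assumed. The argument also gives a logarithmic error bound for supports made of finitely many intervals.

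**Key words:** Heat equation, Null control, Optimal design, Relaxation, Finite differences.

## 1 Introduction and problem statement

The energy needed to bring a heated rod to rest depends on where the control acts. If only the measure of the control region is prescribed, a minimizing sequence of regions may split into ever finer pieces, and its limit has to be described by a density. Münch and Periago [10, Theorem 2.1] proved that densities give the correct relaxation of this design problem. Our purpose is to prove their theorem from first principles.

Fix $\Omega=(0,1)$, $T>0$, $0<L<1$ and $u^0\in L^2(\Omega)$. All functions are real-valued. A function $h\in L^2((0,T)\times\Omega)$ is a null control if the solution of

$$
u_t-u_{xx}=h \ \text{ in }(0,T)\times\Omega,\qquad u|_{\partial\Omega}=0,\qquad u(0)=u^0 \tag{1}
$$

satisfies $u(T)=0$. Writing $\mathcal X_\omega$ for the characteristic function of $\omega$, we define the classical and the relaxed designs by

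$$
\mathcal U_L=\{\mathcal X_\omega:\ \omega\subset\Omega\text{ open},\ |\omega|=L\},\qquad
\overline{\mathcal U}_L=\Big\{\theta\in L^\infty(\Omega;[0,1]):\ \int_\Omega\theta\,dx=L\Big\}.
$$

Let $\mathcal S$ be the space of solutions of the adjoint equation

$$
\varphi_t+\varphi_{xx}=0\quad\text{in }(0,T)\times\Omega \tag{2}
$$

that belong to $L^2(0,\tau;H^2\cap H_0^1(\Omega))$ for every $0<\tau<T$. Nothing is required at $t=T$. For $\theta\in\overline{\mathcal U}_L$, set

$$
\|\varphi\|_\theta^2=\int_0^T\!\!\int_\Omega\theta\varphi^2\,dx\,dt,\qquad
H_\theta=\{\varphi\in\mathcal S:\ \|\varphi\|_\theta<\infty\},
$$

$$
\mathcal J_\theta(\varphi)=\frac12\|\varphi\|_\theta^2+\int_\Omega u^0\varphi(0)\,dx .
$$

These are the space and the functional of [10]. We shall see that $\mathcal J_\theta$ has a unique minimizer $\widehat\varphi_\theta$ in $H_\theta$. For $\theta=\mathcal X_\omega$, the function $\theta\widehat\varphi_\theta$ is the null control of least $L^2$-norm acting on $\omega$ (Remark 2.1). The design problem and its relaxed version are

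$$
(P)\qquad\inf_{\mathcal X_\omega\in\mathcal U_L}J(\mathcal X_\omega),
\qquad\qquad
(RP)\qquad\inf_{\theta\in\overline{\mathcal U}_L}\overline J(\theta),
$$

where $\overline J(\theta)=\|\widehat\varphi_\theta\|_\theta^2$ and $J$ is the restriction of $\overline J$ to $\mathcal U_L$. The result of [10], restated as Theorem 2.1 below, is that $\overline J$ is convex and weak-$\star$ continuous, that (RP) has a solution, and that the two problems have the same value.

The proof in [10] has two parts. The first is an observability inequality that is uniform in $\omega$. It is transferred from a uniform estimate for the wave equation [11] by Miller's transmutation method [9], which needs a controlled fundamental solution of the heat equation. The second part proves continuity by extracting a limit of the optimal adjoint states with the Aubin–Lions lemma and identifying that limit.

Other routes to the first part are known. The moment method of Fattorini and Russell [3] is short once bounds on a family biorthogonal to the exponentials are granted; see Privat, Trélat and Zuazua [12, Lemmas 1 and 4]. The work then lies in those bounds. One can also combine a spectral inequality on measurable sets with an iteration in time of Lebeau–Robbiano type [1, 6]; Marbach [8] gives an elementary account of such iterations. These routes concern observability, and leave the continuity of $\overline J$ to be proved. For related actuator location problems in higher dimension, see [4].

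Here both parts are replaced by direct computations. Lemma 2.1 is a classical estimate for exponential sums [3, 13], and the contribution is its proof. Removing one frequency by combining translates is the idea behind Prony's method and Haraux's argument [5]. Summable sequences of steps are familiar from infinite products such as those of Luxemburg and Korevaar [7]. The closest computation we know is [8, Proposition 1.9], where a sum of $N$ exponentials is sampled at equally spaced times and a Vandermonde matrix is inverted. The constant there grows with $N$, and an iteration in time follows. We give each frequency its own step, which makes the constant independent of $N$.

For the second part, we translate the minimizer for one density and use it as a competitor for another. This is a dual analogue of shortening the control time and correcting the residual, as done for instance in [2, Proposition 4.6]. It requires no limit of adjoint states as the design varies. The convexity argument and the construction of approximating sets are taken from [10].

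Beyond Fourier series and elementary integration, the proof uses only the Riesz representation theorem and the Banach–Alaoglu theorem. It occupies Sections 2.1 and 2.2. Section 2.3 derives the error bound, and Section 3 contains some final comments.

## 2 Mathematical analysis of (P)

### 2.1 Uniform observability

Put $\lambda_n=n^2\pi^2$ for $n\ge1$. We begin by recovering one coefficient of an exponential sum from its values on a short interval.

**Lemma 2.1 (Coefficient Estimate)** *For every $\tau>0$ there is a constant $K_\tau$, depending only on $\tau$, such that every finite sum $f(s)=\sum_{k=1}^Nc_ke^{-\lambda_ks}$ satisfies*

$$
|c_n|\le K_\tau\,e^{\lambda_n\tau}\,\|f\|_{L^2(\tau/8,\tau)},\qquad 1\le n\le N. \tag{3}
$$

*Proof.* Fix $n$, put $\delta=\tau/8$ and $\mu_k=\lambda_n-\lambda_k$, and consider

$$
g(s)=e^{\lambda_ns}f(s)=c_n+\sum_{k\ne n}c_ke^{\mu_ks}.
$$

For $1\le k\le N$ with $k\neq n$, define

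$$
h_k=\frac{\delta}{|k-n|^{3/2}},\qquad q_k=e^{\mu_kh_k},\qquad
(A_kv)(s)=\frac{v(s+h_k)-q_kv(s)}{1-q_k}.
$$

The operator $A_k$ multiplies $e^{\mu s}$ by the number $(e^{\mu h_k}-q_k)/(1-q_k)$, which is $1$ for $\mu=0$ and $0$ for $\mu=\mu_k$. Applying all the $A_k$ to $g$ therefore leaves the constant function $c_n$.

For any $b>\delta$, the triangle inequality gives

$$
\|A_kv\|_{L^2(\delta,b)}\le\frac{1+q_k}{|1-q_k|}\,\|v\|_{L^2(\delta,b+h_k)}. \tag{4}
$$

Since $|\mu_k|\ge\pi^2|k-n|^2$, the factors and the steps satisfy

$$
\frac{1+q_k}{|1-q_k|}=\coth\frac{|\mu_k|h_k}{2}\le\coth\big(\delta\sqrt{|k-n|}\big),
\qquad
\sum_{k\ne n}h_k\le2\delta\sum_{j\ge1}j^{-3/2}\le6\delta .
$$

Start from the interval $(\delta,2\delta)$ and apply (4) once for each $k\ne n$. Each value of $|k-n|$ occurs at most twice, so

$$
\sqrt\delta\,|c_n|\le\Big(\prod_{j\ge1}\coth^2(\delta\sqrt j)\Big)\|g\|_{L^2(\delta,8\delta)}.
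$$

The product converges because $\coth y=1+2/(e^{2y}-1)$. As $|g|\le e^{\lambda_n\tau}|f|$ on $(\delta,8\delta)$, we obtain (3) with

$$
K_\tau=\delta^{-1/2}\prod_{j\ge1}\coth^2(\delta\sqrt j),\qquad\delta=\tau/8. \tag{5}
$$

∎

We now apply this to the adjoint equation. By (2), the $n$-th sine coefficient of $\varphi\in\mathcal S$ solves $y'=\lambda_ny$. Hence

$$
\varphi(t,x)=\sum_{n\ge1}a_ne^{-\lambda_n(T-t)}\sin(n\pi x). \tag{6}
$$

For $0<\varepsilon\le T$, the sine coefficients of $\varphi(T-\varepsilon/2)\in L^2(\Omega)$ are bounded, and therefore

$$
p_\varepsilon(\varphi):=\sum_{n\ge1}\lambda_n|a_n|e^{-\lambda_n\varepsilon}<\infty .
$$

Conversely, if all the $p_\varepsilon$ are finite, the series (6) and its termwise derivatives converge uniformly on every set $(-\infty,T-\varepsilon]\times[0,1]$, and the sum lies in $\mathcal S$. From now on we use (6) to define the elements of $\mathcal S$ for all $t<T$, **including negative times**.

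**Lemma 2.2 (Uniform Pointwise Observability)** *For every $0<\varepsilon\le T$ there is a constant $M_\varepsilon$, depending only on $\varepsilon$ and $L$, such that for all $\theta\in\overline{\mathcal U}_L$ and $\varphi\in H_\theta$,*

$$
\max\{|\varphi|,|\varphi_t|,|\varphi_x|\}\le p_\varepsilon(\varphi)\le M_\varepsilon\|\varphi\|_\theta
\qquad\text{on }(-\infty,T-\varepsilon]\times[0,1]. \tag{7}
$$

*Proof.* The first inequality follows from (6), since $1\le n\pi\le\lambda_n$.

For the second, fix $x$ and apply Lemma 2.1 with $\tau=\varepsilon/2$ to the partial sums of $s\mapsto\varphi(T-s,x)$. They converge uniformly on $[\tau/8,\tau]$, so

$$
a_n^2\sin^2(n\pi x)\le K_{\varepsilon/2}^2\,e^{\lambda_n\varepsilon}\int_0^T\varphi(t,x)^2\,dt. \tag{8}
$$

The subset of $\Omega$ where $|\sin(n\pi x)|<\sin(\pi L/4)$ has measure $L/2$. Since $\theta\le1$, the integral of $\theta$ over its complement is at least $L/2$. This gives a crude form of a known bound (see [12, Section 2.3]):

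$$
\int_\Omega\theta\sin^2(n\pi x)\,dx\ge\frac L2\sin^2\frac{\pi L}4\ge\Big(\frac L2\Big)^3 .
$$

Multiplying (8) by $\theta$ and integrating over $\Omega$, we find

$$
|a_n|\le(2/L)^{3/2}K_{\varepsilon/2}\,e^{\lambda_n\varepsilon/2}\,\|\varphi\|_\theta .
$$

Thus (7) holds with

$$
M_\varepsilon=(2/L)^{3/2}K_{\varepsilon/2}\sum_{n\ge1}\lambda_ne^{-\lambda_n\varepsilon/2}. \tag{9}
$$

∎

The choice $\varepsilon=T$ gives $\|\varphi(0)\|_{L^2(\Omega)}\le M_T\|\varphi\|_\theta$, which contains the uniform observability inequality of [10, Lemma 2.1].

### 2.2 Relaxation

For $\theta,\eta\in\overline{\mathcal U}_L$, we use the notation

$$
d(\theta,\eta)=\max_{0\le x\le1}\Big|\int_0^x(\eta-\theta)\,dy\Big|,
\qquad R=M_T\|u^0\|_{L^2(\Omega)}.
$$

The following statement is [10, Theorem 2.1], together with a quantitative form of the continuity.

**Theorem 2.1** *Let $T>0$, $0<L<1$ and $u^0\in L^2(\Omega)$. For each $\theta\in\overline{\mathcal U}_L$, the functional $\mathcal J_\theta$ has a unique minimizer in $H_\theta$. The cost $\overline J$ is convex on $\overline{\mathcal U}_L$ and continuous there for the weak-$\star$ topology of $L^\infty(\Omega)$. Some $\theta^*\in\overline{\mathcal U}_L$ satisfies*

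$$
\inf_{\mathcal X_\omega\in\mathcal U_L}J(\mathcal X_\omega)=\min_{\theta\in\overline{\mathcal U}_L}\overline J(\theta)=\overline J(\theta^*). \tag{10}
$$

*Moreover, for all $\theta,\eta\in\overline{\mathcal U}_L$ and $0<\varepsilon\le T$,*

$$
|\overline J(\theta)-\overline J(\eta)|\le R^2\Big[(2+M_T^2)\,\varepsilon+2TM_\varepsilon^2\,d(\theta,\eta)\Big]. \tag{11}
$$

*Proof.* **Step 1: the minimizer.** By (7), $\|\cdot\|_\theta$ is a norm on $H_\theta$, and a Cauchy sequence $(\varphi_j)$ for this norm is Cauchy for each of the weighted $\ell^1$-norms $p_\varepsilon$. It therefore converges in all of them, and hence pointwise, to some $\varphi\in\mathcal S$. Fatou's lemma gives

$$
\|\varphi-\varphi_j\|_\theta\le\liminf_{k\to\infty}\|\varphi_k-\varphi_j\|_\theta\longrightarrow0\qquad(j\to\infty).
$$

So $H_\theta$ is a Hilbert space.

By (7), the linear form $\varphi\mapsto-\int_\Omega u^0\varphi(0)\,dx$ has norm at most $R$ on $H_\theta$. Let $\widehat\varphi_\theta$ be its Riesz representative. Then

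$$
2\mathcal J_\theta(\varphi)=\|\varphi-\widehat\varphi_\theta\|_\theta^2-\|\widehat\varphi_\theta\|_\theta^2 .
$$

Hence $\widehat\varphi_\theta$ is the unique minimizer, and

$$
\|\widehat\varphi_\theta\|_\theta\le R,\qquad
\overline J(\theta)=-2\mathcal J_\theta(\widehat\varphi_\theta)=\max_{\varphi\in H_\theta}\big(-2\mathcal J_\theta(\varphi)\big). \tag{12}
$$

**Step 2: convexity.** Let $\theta=(1-r)\theta_0+r\theta_1$ with $\theta_0,\theta_1\in\overline{\mathcal U}_L$ and $0<r<1$. Then $H_\theta=H_{\theta_0}\cap H_{\theta_1}$, and (12) gives

$$
\overline J(\theta)=-2(1-r)\mathcal J_{\theta_0}(\widehat\varphi_\theta)-2r\mathcal J_{\theta_1}(\widehat\varphi_\theta)\le(1-r)\overline J(\theta_0)+r\overline J(\theta_1).
$$

**Step 3: continuity.** Write $\varphi=\widehat\varphi_\theta$ and $\psi(t,x)=\varphi(t-\varepsilon,x)$. The function $\psi$ lies in $\mathcal S$, and it is bounded by (7), so $\psi\in H_\eta$. By (12),

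$$
\overline J(\theta)-\overline J(\eta)\le2\mathcal J_\eta(\psi)-2\mathcal J_\theta(\varphi).
$$

Expanding the right-hand side and discarding the nonpositive term $-\int_{T-\varepsilon}^T\int_\Omega\theta\varphi^2\,dx\,dt$, we get

$$
\overline J(\theta)-\overline J(\eta)\le
2\int_\Omega u^0\big(\varphi(-\varepsilon)-\varphi(0)\big)dx
+\int_{-\varepsilon}^0\!\int_\Omega\eta\varphi^2\,dx\,dt
+\int_0^{T-\varepsilon}\!\!\int_\Omega(\eta-\theta)\varphi^2\,dx\,dt .
$$

For $t\le0$, (7) and (12) give $|\varphi|,|\varphi_t|\le M_TR$. The first two terms are therefore at most $2R^2\varepsilon$ and $M_T^2R^2\varepsilon$.

For the third term, put $\Theta(x)=\int_0^x(\eta-\theta)\,dy$, which vanishes at $0$ and $1$. For $t\le T-\varepsilon$, integration by parts and (7) give

$$
\int_\Omega(\eta-\theta)\varphi^2\,dx=-2\int_\Omega\Theta\,\varphi\,\varphi_x\,dx\le2M_\varepsilon^2R^2\,d(\theta,\eta).
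$$

Integrating in time, adding the three bounds, and then exchanging $\theta$ and $\eta$ proves (11).

Since $\Theta$ is $1$-Lipschitz, for every integer $N\ge1$ we have

$$
d(\theta,\eta)\le\frac1N+\max_{1\le j\le N}\Big|\int_0^{j/N}(\eta-\theta)\,dy\Big|. \tag{13}
$$

The maximum involves finitely many weak-$\star$ continuous functions of $\eta$, all vanishing at $\theta$. Hence, for every $\rho>0$, the set $\{\eta:d(\theta,\eta)<\rho\}$ is a weak-$\star$ neighborhood of $\theta$ in $\overline{\mathcal U}_L$. Continuity follows from (11) by choosing first $\varepsilon$ and then $\rho$ small.

**Step 4: equality of the two values.** The set $\overline{\mathcal U}_L$ is bounded and weak-$\star$ closed, hence weak-$\star$ compact. So $\overline J$ attains its minimum at some $\theta^*$. Define

$$
\omega_N=\bigcup_{j=0}^{N-1}\Big(\frac jN,\ \frac jN+m_j\Big),\qquad
m_j=\int_{j/N}^{(j+1)/N}\theta^*dx\in\Big[0,\frac1N\Big]. \tag{14}
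$$

Then $\mathcal X_{\omega_N}\in\mathcal U_L$, and (13) gives $d(\theta^*,\mathcal X_{\omega_N})\le1/N$. By (11), $J(\mathcal X_{\omega_N})\to\overline J(\theta^*)$. Since $\mathcal U_L\subset\overline{\mathcal U}_L$, this proves (10). ∎

The next remark is not needed for the theorem. It connects the definitions above with the other usual descriptions of the cost.

**Remark 2.1** Finite sums of the form (6) are dense in $H_\theta$. Indeed, if $\varphi\in H_\theta$, then $\sqrt\theta\,\varphi\in L^2((-T,T)\times\Omega)$. By continuity of translations, $\varphi(\cdot-\varepsilon)\to\varphi$ in $H_\theta$ as $\varepsilon\downarrow0$, and each translate is the uniform limit of its partial sums. Thus $H_\theta$ is also the completion of the space of adjoint states with final datum in $L^2(\Omega)$.

Now let $h=\theta v$ with $\int_0^T\int_\Omega\theta v^2\,dx\,dt<\infty$. Testing (1) against finite sums $\psi$ shows that $h$ is a null control if and only if

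$$
\int_0^T\!\!\int_\Omega\theta v\psi\,dx\,dt=-\int_\Omega u^0\psi(0)\,dx
$$

for all such $\psi$. By density, this says that $v-\widehat\varphi_\theta$ is orthogonal to $H_\theta$ in $L^2(\theta\,dx\,dt)$. Therefore $\theta\widehat\varphi_\theta$ is a null control, and $\overline J(\theta)$ is the least value of $\int_0^T\int_\Omega\theta v^2\,dx\,dt$ among null controls $\theta v$.

### 2.3 Supports with finitely many components

The set $\omega_N$ in (14) consists of at most $N$ intervals. It is shown in [10, Theorem 2.3] that the best cost among such supports tends to the relaxed minimum. The explicit constants above give a rate.

**Corollary 2.1** *Let $\theta^*$ solve (RP) and let $\omega_N$ be given by (14). There is a constant $C$, depending only on $T$ and $L$, such that*

$$
0\le J(\mathcal X_{\omega_N})-\overline J(\theta^*)\le\frac{C\,\|u^0\|_{L^2(\Omega)}^2}{\sqrt{\log N}},\qquad N\ge2 .
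$$

*Proof.* Since $\coth$ is decreasing on $(0,\infty)$,

$$
\sum_{j\ge1}\log\coth(\delta\sqrt j)\le\int_0^\infty\log\coth(\delta\sqrt s)\,ds=\delta^{-2}\int_0^\infty\log\coth\sqrt s\,ds,
$$

and the last integral is finite. Also, $e^{-y}\le2/y^2$ gives $\sum_n\lambda_ne^{-\lambda_n\varepsilon/2}\le8\varepsilon^{-2}\sum_n\lambda_n^{-1}$. By (5) and (9), there is $B=B(T,L)>0$ such that $M_\varepsilon^2\le e^{B/\varepsilon^2}$ for $0<\varepsilon\le T$.

If $\log N\ge2B/T^2$, take $\varepsilon=(2B/\log N)^{1/2}$ in (11). Then $M_\varepsilon^2\,d(\theta^*,\mathcal X_{\omega_N})\le N^{-1/2}$, and the bound follows. For the finitely many remaining $N$, use $0\le\overline J\le R^2$ and enlarge $C$. ∎

## 3 Concluding remarks

The relaxation theorem has been reduced to two inequalities: the coefficient estimate (3) and the comparison (11). The control region enters the observability constant only through the lower bound for $\int_\Omega\theta\sin^2(n\pi x)\,dx$. This is why uniformity costs no extra work, and why sets and densities can be treated together.

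Lemma 2.1 relies on the separation $|\lambda_k-\lambda_n|\ge\pi^2|k-n|^2$, so this proof is confined to one space dimension, as is the theorem of [10]. We do not claim that the rate in Corollary 2.1 is sharp. The argument also does not decide whether the infimum in (P) is attained, a question examined numerically in [10].

## References

[1] J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, *Observability inequalities and measurable sets*, J. Eur. Math. Soc. **16** (2014) 2433–2475.

[2] J. A. Bárcena-Petisco and M. Tucsnak, *On the homogenization of norm and time optimal controls for parabolic equations with oscillating coefficients*, arXiv:2609.14622 (2026).

[3] H. O. Fattorini and D. L. Russell, *Exact controllability theorems for linear parabolic equations in one space dimension*, Arch. Rational Mech. Anal. **43** (1971) 272–292.

[4] B.-Z. Guo, Y. Xu and D.-H. Yang, *Optimal actuator location of the minimum norm controls for heat equation with general controlled domain*, arXiv:1501.05448 (2015).

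[5] A. Haraux, *Séries lacunaires et contrôle semi-interne des vibrations d'une plaque rectangulaire*, J. Math. Pures Appl. **68** (1989) 457–465.

[6] G. Lebeau and L. Robbiano, *Contrôle exact de l'équation de la chaleur*, Comm. Partial Differential Equations **20** (1995) 335–356.

[7] W. A. J. Luxemburg and J. Korevaar, *Entire functions and Müntz–Szász type approximation*, Trans. Amer. Math. Soc. **157** (1971) 23–37.

[8] F. Marbach, *Time-iteration methods for controllability*, arXiv:2602.19272 (2026).

[9] L. Miller, *Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time*, J. Differential Equations **204** (2004) 202–226.

[10] A. Münch and F. Periago, *Optimal distribution of the internal null control for the one-dimensional heat equation*, J. Differential Equations **250** (2011) 95–111. Statement numbers refer to the preprint of October 5, 2009.

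[11] F. Periago, *Optimal shape and position of the support for the internal exact control of a string*, Systems Control Lett. **58** (2009) 136–140.

[12] Y. Privat, E. Trélat and E. Zuazua, *Actuator design for parabolic distributed parameter systems with the moment method*, arXiv:1701.02191 (2017).

[13] L. Schwartz, *Étude des sommes d'exponentielles réelles*, Hermann, Paris, 1943.
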